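# Limits of motion camouflage under noisy optical flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pursuer that steers by optical flow must produce the signal it is trying to hide, because both players see the same rotation of the line of sight. We determine the resulting limits on motion camouflage against the point at infinity, for constant-speed particles in any dimension $d\ge2$. The pursuer is the faster player, starts in camouflage, and senses only optical flow in white noise of level $\sigma$. The evader chooses its initial heading. All results concern the limit $\sigma\to0$.

We first solve the game whose cost is the integrated squared flow, between a pursuer with unrestricted steering and a fully informed evader with a quadratic steering budget. The value is an explicit constant times $\sigma^{4/3}$, and it is attained by laws of proportional navigation type on both sides. We then find when an approach can be statistically undetectable to an evader with bounded turn rate that senses only the flow, with noise level $\sigma_e$. The threshold is $\sigma_e\asymp\sigma^{4/5}$ if the pursuer's steering is unrestricted. It is $\sigma_e\asymp\sigma^{2/3}$ if the pursuer's lateral acceleration has a finite bound exceeding the evader's.

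## I. Introduction

An insect that keeps a constant bearing as it approaches another presents the same image motion as a distant stationary object. Srinivasan and Davey [2] proposed this as a means of concealment, and dragonfly flight data support the idea [3]. Justh and Krishnaprasad [1] showed that a simple steering law, driven by optical flow and range, brings a faster pursuer arbitrarily close to this state when the gain is high enough.

They left two matters open. One is sensor noise, which high gain amplifies. The other is the game in which the evader also uses feedback. Together these decide whether motion camouflage can conceal anything. The pursuer learns about a maneuver only through the flow that the maneuver causes, and the evader sees that flow too.

In this paper we add white sensor noise to the particle model of [1] and study two games in the low-noise limit. The pursuer has unit speed and the evader has speed $\nu<1$. Play starts in camouflage at range $R$, with the evader's heading chosen by the evader, and ends at range $r_o$. The pursuer's only running measurement is the flow, with noise level $\sigma$.

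In the *exposure game* the cost is the time integral of the squared flow. The pursuer's steering is unrestricted. The evader is fully informed, and its integrated squared turn rate is at most $\mathcal E$. Theorem 1 shows that the value in dimension $d$ is asymptotic, in probability, to

$$
V=\left(\frac{2(d-1)\,\nu\,\sigma^2}{1-\nu}\,\log\frac R{r_o}\right)^{2/3}\mathcal E^{1/3}.
$$

The evader's optimal law amplifies the flow. The pursuer's optimal law cancels it with twice the gain in lateral acceleration. Neither law measures range.

In the *detection game* the evader has a bounded turn rate and senses only the flow, with noise level $\sigma_e\to0$. It may maneuver and apply any statistical test. Theorem 2 shows that an undetectable approach is possible when $\sigma_e\gg\sigma_*$ and impossible when $\sigma_e\ll\sigma_*$. Here $\sigma_*=\sigma^{4/5}$ for a pursuer with unrestricted steering, and $\sigma_*=\sigma^{2/3}$ for one whose acceleration bound is finite and exceeds the evader's. In particular, an evader whose eye is as good as the pursuer's can always unmask it.

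Earlier work extended the law of [1] to three dimensions [4], delay [5] and noise [6], [7], and studied particular feedback laws for both players [8], [9]. Those papers analyze given laws. Gaspard [10] optimizes the use of camouflage when escape attempts occur at a prescribed rate, and Hu, Jin and Yang [11] study covert route planning against adversarial sensors. The present results give bounds valid for *every* pursuit strategy, together with laws that attain them. We know of no earlier results of this kind for motion camouflage. Section V credits the ideas we borrow from control, communication and statistics.

## II. Pursuit-evasion model with noisy sensors

Fix $d\ge2$, $0<\nu<1$ and $0<r_o<R$. The players move in $\mathbb R^d$ according to

$$
\dot r_p=x_p,\qquad \dot r_e=\nu x_e,\qquad \dot x_e=a,\qquad |x_p|=|x_e|=1. \tag{1}
$$

The evader's turn rate is $|a|$, and its lateral acceleration is $\nu|a|$. The pursuer has *agility* $\kappa$ if $x_p$ is required to be $\kappa$-Lipschitz. When $\kappa=\infty$, any measurable $x_p$ is allowed.

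Let $q=r_e-r_p$, $\rho=|q|$ and $b=q/\rho$. For a unit vector $x$ write $P_x=I-xx^T$. The transverse relative velocity $w$ and the optical flow $f$ satisfy

$$
w=P_b\dot q,\qquad f=\dot b=w/\rho,\qquad \dot\rho^2+|w|^2=|\dot q|^2\ge(1-\nu)^2. \tag{2}
$$

Motion camouflage against the point at infinity means $w=0$ [1]. The engagement ends at the first time $\tau\le\infty$ at which $\rho=r_o$. We set $f=0$ after $\tau$, so that $|f|\le2/r_o$ always. Put

$$
T=\frac R{1-\nu},\qquad K=\frac{d-1}{1-\nu}\log\frac R{r_o}.
$$

Play starts where the accessibility result of [1] ends. Fix a unit vector $\bar b$ and let $\bar P=P_{\bar b}$. The evader announces a nominal heading $\bar x$. The pursuer starts at the origin with the corresponding closing camouflage heading,

$$
x_p(0)=\nu\bar P\bar x+\sqrt{1-\nu^2|\bar P\bar x|^2}\;\bar b .
$$

The evader's true initial state is its own choice, possibly random, from

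$$
B_\sigma=\{(r_e,x_e):\ |r_e-R\bar b|\le\sigma,\ |x_e-\bar x|\le\sigma\}.
$$

Thus $w(0)=O(\sigma)$, and $\dot\rho(0)<0$ for small $\sigma$.

We use the following consequence of (2) twice. Suppose that $\varepsilon$ and $\sigma$ are small, $x_p$ is continuous, and $|w|\le\varepsilon$ on $[0,t]$ with $t\le\tau$. Then

$$
\dot\rho\le-(1-\nu-\varepsilon)\ \text{ on }[0,t],\qquad\text{and hence}\quad t<T. \tag{3}
$$

### A. Sensors and strategies

The pursuer and evader observe, respectively,

$$
dY=f\,dt+\sigma\,dW,\qquad dY_e=f\,dt+\sigma_e\,dW_e . \tag{4}
$$

Both processes start at zero, and $W,W_e$ are independent standard Brownian motions in $\mathbb R^d$.

A pursuer strategy gives $x_p$ as a progressively measurable functional of $Y$ and a private random variable. It may depend on all parameters, including $\bar b$ and $\bar x$. An evader strategy consists of $\bar x$, an independent private random variable that includes the initial state, and a progressively measurable steering control $a$. A *fully informed* evader may use the past of all variables. This includes noise-free state feedback.

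To define the play, start from a measure $\mathbb Q$ under which $Y/\sigma$ and $Y_e/\sigma_e$ are independent Brownian motions, independent of the private variables. The strategies then determine both paths, and hence $f$. Since $f$ is bounded, Girsanov's theorem gives the measure $\mathbb P$ under which (4) holds.

Constants $c,C>0$ and those in $O(\cdot)$ depend only on the fixed geometric and steering parameters. "With high probability" means with probability tending to one as $\sigma\to0$, uniformly over the opponent's strategies. We use Pinsker's inequality and the following standard bound for a continuous local martingale $m$ with $m_0=0$:

$$
\mathbb P\Big(\sup_t\big(m_t-\tfrac\alpha2\langle m\rangle_t\big)\ge y\Big)\le e^{-\alpha y},\qquad \alpha,y>0. \tag{5}
$$

### B. Cost function

The *exposure* is the total image motion that the pursuer presents:

$$
X(t)=\int_0^t|f|^2\,ds,\qquad X=X(\tau).
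$$

It vanishes exactly when camouflage holds throughout the engagement.

### C. Feedback law derivation

The following linear calculation motivates the laws and is not used in the proofs. A fleeing evader that steers by $a=Mf$ makes each component of $w$ grow at rate $k=\nu M/\rho$. The pursuer observes $w$ with noise level $\rho\sigma$. At frozen range, its Kalman filter has gain $2k$ and error variance $2k\rho^2\sigma^2$. Closing at speed $1-\nu$ therefore costs exposure $2\nu MK\sigma^2$, and the evader's steering effort is $M^2$ times this. Setting the effort equal to $\mathcal E$ leads to

$$
V=(2\nu K\sigma^2)^{2/3}\mathcal E^{1/3},\qquad M=\sqrt{\mathcal E/V},\qquad \nu MK=\frac V{2\sigma^2}\asymp\sigma^{-2/3}. \tag{6}
$$

The pursuer's law with gain $N$ is

$$
x_p=z+\sqrt{1-|z|^2}\;\bar b,\qquad z=\operatorname{sat}\big(\nu\bar P\bar x+N\bar PY\big), \tag{7}
$$

where $\operatorname{sat}$ is the projection onto the centered ball of radius $(1+\nu)/2$.

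The evader's law takes $\bar x=\bar b$, draws the initial state uniformly from $B_\sigma$, and steers by

$$
a=P_{x_e}\big(Mf+\sqrt M\,\bar b\big). \tag{8}
$$

It switches to $a=0$ when $\int|a|^2dt$ reaches $\mathcal E$. The second term in (8) stops the pursuer from luring the evader into a large turn.

## III. The exposure game

### A. Bounds and estimates

We begin with a dissipation inequality for the pursuer's law.

**Lemma 1.** *Let the pursuer use (7), with $N\to\infty$ and $N\sigma\to0$. Let the evader satisfy $\int_0^T|a|^2dt\le\mathcal E$. Fix a sufficiently small $\varepsilon>0$. For small $\sigma$, outside an event of probability at most $e^{-c\varepsilon^2N}$, we have $\tau<T$, the saturation is inactive and $|b-\bar b|\le\varepsilon$ on $[0,\tau]$, and*

$$
(1-C\varepsilon)X\le\frac\nu N\sqrt{\mathcal EX}+(1+C\varepsilon)\frac{NK\sigma^2}2. \tag{9}
$$

**Proof.** Let $\zeta$ be the earliest of $T$, $\tau$, and the first time that $|w|$ or $|b-\bar b|$ reaches $\varepsilon$. We work on $[0,\zeta]$. There $|z|=|\bar Px_p|\le\nu+3\varepsilon$, so the saturation is inactive. By (3),

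$$
\zeta<T,\qquad (d-1)\int_0^\zeta\frac{dt}\rho\le(1+C\varepsilon)K.
$$

Regard $\Phi=|w|^2/(2\rho)$ as a function of $(q,\dot q)$. Its gradient in $\dot q$ is $f$, and its Hessian in $\dot q$ is $P_b/\rho$. Itô's formula gives

$$
d\Phi=f\cdot(\nu a\,dt-dx_p)-\tfrac32\dot\rho\,|f|^2dt+\frac1{2\rho}\operatorname{tr}\big(P_b\,d\langle x_p\rangle\big).
$$

From (7),

$$
dx_p=NJ(f\,dt+\sigma\,dW)+O(N^2\sigma^2)\,\bar b\,dt,\qquad J=\bar P-\frac{\bar b\,z^T}{\sqrt{1-|z|^2}} .
$$

Since $f\perp b$, we have $|f\cdot\bar b|\le\varepsilon|f|$. Hence $f\cdot Jf=(1+O(\varepsilon))|f|^2$. Also $P_bJ=\bar P+O(\varepsilon)$, so $\operatorname{tr}(P_bJJ^T)=d-1+O(\varepsilon)$. For large $N$ the term containing $\dot\rho$ is at most $\varepsilon N|f|^2$. Integration and the Cauchy–Schwarz inequality give

$$
\Phi(t)+(1-C\varepsilon)NX(t)\le\Phi(0)+\nu\sqrt{\mathcal EX(t)}+(1+C\varepsilon)\frac{N^2K\sigma^2}2+m_t,
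$$

where $m$ is a martingale with $\langle m\rangle_t\le CN^2\sigma^2X(t)$.

By (5), outside an event of probability $e^{-c\varepsilon^2N}$ we have $m_t\le\varepsilon NX(t)+\varepsilon N^2\sigma^2$ for all $t\le\zeta$. Since $\Phi(0)=O(\sigma^2)$, it follows that

$$
\frac{\Phi(\zeta)}N+(1-C\varepsilon)X(\zeta)\le\frac\nu N\sqrt{\mathcal EX(\zeta)}+(1+C\varepsilon)\frac{NK\sigma^2}2.
$$

Thus $X(\zeta)\le C(N^{-2}+N\sigma^2)$ and $\Phi(\zeta)\le C(N^{-1}+N^2\sigma^2)$. Both bounds tend to zero. So do $|w(\zeta)|$ and $|b(\zeta)-\bar b|\le C\sigma+\sqrt{TX(\zeta)}$. Therefore $\zeta=\tau$ for small $\sigma$. $\square$

The converse compares two quantities. Law (8) expands volume in the evader's state space, so a pursuer that learns nothing is very unlikely to stay hidden. On the other hand, the exposure bounds how much the pursuer can learn.

**Lemma 2.** *Let the evader use (8), and fix $0<\delta<1$. There is $c_\delta>0$ such that, for small $\sigma$ and every pursuer strategy,*

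$$
\mathbb P\big(X\le(1-\delta)V\big)\le\exp(-c_\delta\sigma^{-2/3}).
$$

**Proof.** The process $Y_e$ plays no role here and is omitted. Let $\varepsilon=\delta/10$ and $L(t)=(d-1)\int_0^tds/\rho$. Let $\zeta$ be the earlier of $\tau$ and the time at which $L=(1-\varepsilon)K$. Since $\rho(t)\le R+1+2t$, we have $\zeta\le T_1$ for a constant $T_1$. It suffices to bound the probability of

$$
A=\{X(\zeta)\le(1-\delta)V\}.
$$

*Step 1: the motion on $A$.* Put $\varphi=1-x_e\cdot\bar b=\frac12|x_e-\bar b|^2$. While (8) is active, $|a|^2=Ma\cdot f-\sqrt M\dot\varphi$. Using $2Ma\cdot f\le|a|^2+M^2|f|^2$, we get

$$
\int_0^t|a|^2ds+2\sqrt M\,\varphi(t)\le M^2X(t)+\sqrt M\,\sigma^2 .
$$

On $A$, for $t\le\zeta$, the right side is at most $(1-\delta)\mathcal E+o(1)<\mathcal E$. So the budget is not exhausted, and $|x_e-\bar b|^2\le\mathcal E/\sqrt M$. Also $|b-\bar b|\le C\sigma+\sqrt{T_1V}$. Thus $x_e\cdot b=1-o(1)$ and $\dot\rho\ge-(1-\nu)-o(1)$, uniformly on $[0,\zeta]$. It follows that

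$$
\log\frac{\rho(0)}{\rho(\zeta)}\le(1-\varepsilon+o(1))\log\frac R{r_o}.
$$

Hence on $A$ we have $\zeta<\tau$ and $L(\zeta)=(1-\varepsilon)K$.

*Step 2: the $\mathbb Q$-probability of $A$.* Under $\mathbb Q$ the pursuer's entire path is independent of the evader's initial state. Condition on that path. Equations (1) and (8) become an ordinary differential equation for $(r_e,x_e)\in\mathbb R^d\times S^{d-1}$, measurable in time and smooth in the state.

On the sphere, the divergence of a field $P_xF(x)$ is $\operatorname{tr}(P_xDF)-(d-1)\,x\cdot F$. The divergence of our equation is therefore

$$
\frac{\nu M}\rho\big(d-2+(x_e\cdot b)^2\big)-(d-1)\big(M\,x_e\cdot f+\sqrt M\,x_e\cdot\bar b\big).
$$

On $A$ we have $M\int_0^\zeta|f|\,dt\le M\sqrt{T_1V}=O(1)$. By Liouville's formula, the logarithm of the Jacobian of the flow at a time $t\le\zeta$ is at least

$$
(1-o(1))\,\nu ML(t)-C\sqrt M .
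$$

Choose a grid $\{t_j\}$ in $[0,T_1]$ with mesh at most $\varepsilon Kr_o/(d-1)$. Let $A_j$ be the set of initial states in $A$ for which $t_j$ is the last grid time not exceeding $\zeta$. On $A_j$ we have $L(t_j)\ge(1-2\varepsilon)K$. The flow map to time $t_j$ is injective, and on $A_j$ its Jacobian is at least $e^{(1-3\varepsilon)\nu MK}$. Its image lies in $\{|r_e|\le R+1+T_1\}\times S^{d-1}$, which has bounded volume.

Since $B_\sigma$ has volume at least $c\sigma^{2d-1}$, summing over $j$ and using (6) gives

$$
\mathbb Q(A)\le C_\varepsilon\,\sigma^{1-2d}\exp\Big(-(1-3\varepsilon)\frac V{2\sigma^2}\Big). \tag{10}
$$

*Step 3: return to $\mathbb P$.* At time $\zeta$,

$$
\log\frac{d\mathbb P}{d\mathbb Q}=\frac{X(\zeta)}{2\sigma^2}+\frac1\sigma\int_0^\zeta f\cdot dW .
$$

Apply (5) with $\alpha=\varepsilon$ and $y=\varepsilon V/(2\sigma^2)$. Outside an event of $\mathbb P$-probability $e^{-\varepsilon^2V/(2\sigma^2)}$, the last term is at most $\varepsilon V/\sigma^2$ on $A$. Hence

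$$
\mathbb P(A)\le e^{(1-\delta+2\varepsilon)V/(2\sigma^2)}\,\mathbb Q(A)+e^{-\varepsilon^2V/(2\sigma^2)}.
$$

The lemma follows from (10), since $5\varepsilon=\delta/2$ and $V/\sigma^2\asymp\sigma^{-2/3}$. $\square$

### B. Statement of result

**Theorem 1.** *Consider the model of Section II under the following hypotheses:*

- *(A1) the pursuer's steering is unrestricted ($\kappa=\infty$);*
- *(A2) the evader is fully informed, and $\int_0^\infty|a|^2dt\le\mathcal E$ for a fixed $\mathcal E>0$.*

*Let $V$ and $M$ be given by (6), and fix $0<\delta<1$. There is $c_\delta>0$ such that, for small $\sigma$, each of the following holds with probability at least $1-\exp(-c_\delta\sigma^{-2/3})$.*

1. *If the pursuer uses (7) with $N=2\nu M$, then $\tau<T$ and $X\le(1+\delta)V$, whatever the evader's strategy and nominal heading.*
2. *If the evader takes $\bar x=\bar b$ and uses (8), then $X\ge(1-\delta)V$, whatever the pursuer's strategy.*

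**Proof.** With $N=2\nu M$, inequality (9) reads

$$
(1-C\varepsilon)\frac XV\le\frac12\sqrt{\frac XV}+\frac{1+C\varepsilon}2 .
$$

For small $\varepsilon$ this forces $X/V\le1+\delta$. The second statement is Lemma 2. $\square$

**Remark.** Coarse range information does not lower the value. Suppose the pursuer also receives readings of the current state at prescribed times, totaling $o(\sigma^{-2/3})$ bits. For each fixed string of readings, its rule is an ordinary strategy. A union bound multiplies (10) by $\exp(o(\sigma^{-2/3}))$, and the second statement still holds.

## IV. The detection game

We now ask whether the evader can tell that it is being approached. In this section its turn rate is bounded, $|a|\le\omega$, as in [1]. It knows only $Y_e$ and its private variable. From these it chooses its steering and a stopping time $T_a$ at which to raise an alarm.

Let $\mathbb P_0$ be the law of the evader's data when $f\equiv0$, which is what a fixed object at infinity would produce.

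### A. Bounds and estimates

We first give a law for a pursuer of finite agility $\kappa$. Let $\ell=\sigma^{2/3}$ and $t_k=k\ell$. The pursuer flies straight until $t_1$. At each $t_k$ with $k\ge1$, it forms the unit vector $y_k$ along

$$
P_{x_p(t_k)}\big(Y(t_k)-Y(t_{k-1})\big), \tag{11}
$$

choosing any unit normal if this vanishes. Until $t_{k+1}$ it flies a circular arc of curvature $\kappa$ with initial normal $y_k$. In the plane, this law uses only the sign of the measured flow.

**Lemma 3.** *If $\nu\omega<\kappa<\infty$, then under law (11), with high probability, $\tau<T$ and $X\le C\sigma^{4/3}$.*

**Proof.** Fix a small $\varepsilon$. Let $\zeta$ be the earliest of $T$, $\tau$, and the first time that $|w|=\varepsilon$. Before $\tau$,

$$
\dot w=P_b(\nu a-\dot x_p)-\dot\rho f-(f\cdot\dot q)\,b. \tag{12}
$$

So $w$ is $C$-Lipschitz, and $\frac12\frac d{dt}|w|^2=w\cdot(\nu a-\dot x_p)+O(|w|^2)$.

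Take $k\ge1$ with $t_{k+1}\le\zeta$, and write $w_k=w(t_k)$. Let $G_k=(W(t_k)-W(t_{k-1}))/\sqrt\ell$. Since $\sigma\sqrt\ell=\ell^2$, the increment of $Y$ in (11) is a positive multiple of $w_k+O(\ell(1+|G_k|))$. With headings evaluated at $t_k$, we therefore have, on $[t_k,t_{k+1}]$,

$$
w\cdot\dot x_p\ge\kappa|P_{x_p}w_k|-C\ell(1+|G_k|),\qquad w\cdot a\le\omega|P_{x_e}w_k|+C\ell .
$$

Put $\mu=(|w_k|^2-\nu^2(w_k\cdot x_e)^2)^{1/2}$. Then $\mu\ge|P_{x_e}w_k|$ and $\mu\ge\sqrt{1-\nu^2}\,|w_k|$. The identity $w\cdot x_p=\nu\,w\cdot x_e-|w|^2$ gives $|P_{x_p}w_k|\ge\mu-C|w_k|^2$. Consequently

$$
|w_{k+1}|^2-|w_k|^2\le2\ell\big[-(\kappa-\nu\omega)\mu+C|w_k|^2+C\ell(1+|G_k|)\big].
$$

For small $\varepsilon$, the numbers $\eta_k=|w_k|/\ell$ thus satisfy

$$
\eta_{k+1}^2-\eta_k^2\le-c\,\eta_k+C(1+|G_k|),\qquad|\eta_{k+1}-\eta_k|\le C .
$$

It follows that

$$
\eta_{k+1}^3-\eta_k^3\le\tfrac32\eta_k(\eta_{k+1}^2-\eta_k^2)+C(\eta_k+1)\le-c\,\eta_k^2+C(1+|G_k|^2).
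$$

We have $\eta_0,\eta_1\le C$. With high probability, $\sum_{k\le T/\ell}(1+|G_k|^2)\le C/\ell$. On that event,

$$
\eta_j^3+c\sum_{k<j}\eta_k^2\le C/\ell\qquad\text{whenever }t_j\le\zeta .
$$

Hence $|w|\le C\ell^{2/3}$ on $[0,\zeta]$, and (3) gives $\zeta=\tau<T$. Finally, $X\le C\ell^3\sum_{t_k\le\tau}(\eta_k^2+1)\le C\ell^2$. $\square$

A pursuer with unrestricted steering can hide better by raising its gain. This reduces the lag, which the evader can correlate with its own maneuvers. It adds jitter, which the evader cannot predict. To separate the two, define on $[0,T]$

$$
\bar\rho(t)=\max\Big\{\frac{r_o}2,\ R+\int_0^t\Big(\nu\,\bar b\cdot x_e-\sqrt{1-\nu^2|\bar Px_e|^2}\Big)ds\Big\},
$$

$$
dv=-\frac N{\bar\rho}\,v\,dt-N\sigma\bar P\,dW,\qquad v(0)=0. \tag{13}
$$

Then $r_o/2\le\bar\rho\le R$, and $\bar\rho$ is adapted to the evader's data.

**Lemma 4.** *Under law (7) with $N=\sigma^{-4/5}$, with high probability, $\tau<T$ and $|f-v/\bar\rho|\le C/N$ on $[0,\tau]$.*

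**Proof.** Work on the event of Lemma 1, with $\mathcal E=\omega^2T$. Assume also that $|W(t)-W(s)|\le N^{1/12}|t-s|^{1/3}$ on $[0,T]$, which holds with high probability.

Consider an equation $du=(-ku+g)\,dt-N\sigma\bar P\,dW$ with $cN\le k(t)\le CN$. The noise contributes to $u(t)$ the term

$$
-N\sigma\bar P\Big[e^{-\int_0^tk}\,W(t)+\int_0^tk(s)\,e^{-\int_s^tk}\,\big(W(t)-W(s)\big)\,ds\Big].
$$

Since $N\sigma=N^{-1/4}$, we obtain the pathwise bound

$$
|u(t)|\le|u(0)|+C\sup|g|/N+CN^{-1/2}. \tag{14}
$$

In particular, $|v|\le CN^{-1/2}$.

On $[0,\tau]$, law (7) gives $z=\nu\bar P\bar x+N\bar P(b-b(0))+N\sigma\bar PW$. Therefore $|\bar Pb|\le C/N$. As $b$ is close to $\bar b$, this yields $|b-\bar b|\le C/N$.

Let $u=\bar P\dot q=\nu\bar Px_e-z$. Then $u(0)=O(\sigma)$ and $f=u/\rho+O(1/N)$, so

$$
du=\big(-Nu/\rho+O(1)\big)\,dt-N\sigma\bar P\,dW .
$$

By (14), $|u|\le CN^{-1/2}$. Moreover,

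$$
\dot\rho=\nu\,\bar b\cdot x_e-\sqrt{1-|\nu\bar Px_e-u|^2}+O(1/N),
$$

so $|\rho-\bar\rho|\le CN^{-1/2}$. Hence $(1/\rho-1/\bar\rho)\,v=O(1/N)$, and

$$
\frac d{dt}(u-v)=-\frac N\rho(u-v)+O(1).
$$

Thus $|u-v|\le C/N$, and the claim follows. $\square$

**Lemma 5.** *Let $g$ be either $0$ or $v/\bar\rho$. Suppose that with high probability $\tau<T$ and $\int_0^\tau|f-g|^2dt\le D$, where $D>0$ is deterministic. Then every alarm time satisfies*

$$
\mathbb P(T_a\le\tau)\le\mathbb P_0(T_a\le T)+\frac{\sqrt D}{\sigma_e}+\Delta+o(1),
$$

*where $\Delta=0$ if $g=0$, and $\Delta=C\sqrt N\sigma^2/\sigma_e^2$ otherwise.*

**Proof.** Shift $W_e$ by Girsanov's theorem to obtain a measure $\mathbb P'$ under which

$$
dY_e=g\,dt+\sigma_e\,dW_e'\quad\text{on }[0,T],
$$

with $W$ and $W_e'$ independent Brownian motions. This is legitimate because $f$ is bounded and $|v(t)|\le2N\sigma\sup_{s\le t}|W(s)|$, so Novikov's condition holds on short intervals.

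Let $\zeta$ be the earliest of $T$, $\tau$, and the time at which $\int|f-g|^2dt$ reaches $2D$. With high probability, $\zeta=\tau$. Up to time $\zeta$, the relative entropy of $\mathbb P$ with respect to $\mathbb P'$ is at most $D/\sigma_e^2$. Pinsker's inequality gives

$$
\mathbb P(T_a\le\tau)\le\mathbb P'(T_a\le T)+\sqrt D/\sigma_e+o(1).
$$

If $g=0$, the evader's data have law $\mathbb P_0$ under $\mathbb P'$, and we are done.

Otherwise, condition on the evader's private variable. Under $\mathbb P'$, the signal (13) and the observation $Y_e$ are linear in $v$. Their coefficients are bounded and adapted to $Y_e$. For such conditionally Gaussian systems the Kalman–Bucy equations hold [12, Ch. 12]. The conditional mean $\hat v$ and conditional covariance $p\bar P$ therefore satisfy

$$
d\hat v=-\frac N{\bar\rho}\,\hat v\,dt+\frac p{\bar\rho\,\sigma_e}\,\bar P\,dB,\qquad
\dot p=-\frac{2N}{\bar\rho}\,p+N^2\sigma^2-\frac{p^2}{\bar\rho^2\sigma_e^2}.
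$$

Both start at zero. The innovation $B$ is a Brownian motion, with $dY_e=(\hat v/\bar\rho)\,dt+\sigma_e\,dB$.

The second equation gives $p\le RN\sigma^2/2$. The first then gives $\mathbb E'|\hat v|^2\le CN\sigma^4/\sigma_e^2$. So the relative entropy of the evader's data with respect to $\mathbb P_0$ is at most

$$
\frac1{2\sigma_e^2}\,\mathbb E'\!\int_0^T|\hat v/\bar\rho|^2dt\le\frac{CN\sigma^4}{\sigma_e^4}.
$$

A second use of Pinsker's inequality finishes the proof. $\square$

We turn to the evader, which will weave at random. It starts exactly at $(R\bar b,\bar b)$ and fixes a unit vector $e\perp\bar b$. Choose a constant $T_0>0$ so small that $r_o<\rho<2R$ and $|P_be|^2\ge\frac12$ on $[0,T_0]$, for all motions of speed at most one.

Given a small length $\ell$, let

$$
n=\lfloor T_0/\ell\rfloor,\qquad\theta=\ell^{3/2},\qquad I_k=[(k-1)\ell,k\ell],\quad 1\le k\le n.
$$

With independent fair signs $\xi_k$, the evader sets

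$$
x_e=\bar b\cos\psi+\xi_k\,e\sin\psi\ \text{ on }I_k,\qquad\psi(t)=\frac{\omega\ell}{2\pi}\sin\frac{2\pi t}\ell, \tag{15}
$$

and flies straight afterward. This satisfies $|a|\le\omega$.

Let $f^0$ be the flow between the actual pursuer and the deterministic mean path $r_e^0(t)=R\bar b+\nu\bar b\int_0^t\cos\psi\,ds$. Define

$$
h(t)=\sqrt{\frac2\ell}\sin\frac{2\pi t}\ell,\qquad S_k=\int_{I_k}h\,e\cdot f\,dt,\qquad S_k^0=\int_{I_k}h\,e\cdot f^0\,dt .
$$

Because $\sin\psi$ integrates to zero on each block, $r_e-r_e^0=O(\ell^2)$. Hence, on $I_k$,

$$
f-f^0=\xi_k\,\nu\sin\psi\,\frac{P_be}\rho+O(\ell^2).
$$

Since $h$ and $\sin\psi$ have the same sign, for small $\ell$ there is a constant $c_1>0$ such that

$$
|f-f^0|\le C\ell,\qquad c_1\theta\le\xi_k(S_k-S_k^0)\le C\theta. \tag{16}
$$

The next lemma says that every pursuer either lags behind the weave or jitters.

**Lemma 6.** *Suppose $\ell\to0$ and $\ell/\sigma\to\infty$. There is $c_2>0$, independent of $\ell$ and of the pursuer's strategy, such that with high probability at least one of the following holds:*

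$$
\text{(i)}\ \ \sum_k\xi_kS_k\ge\tfrac12c_1n\theta,\qquad\qquad\text{(ii)}\ \ \sum_k(S_k^0)^2>c_2n\sigma^2 .
$$

**Proof.** Let $\mathcal H_k$ be generated by the pursuer's private variable, by $Y$ up to time $k\ell$, and by $\xi_1,\dots,\xi_k$. Given $\mathcal H_{k-1}$, the sign $\xi_k$ is fair.

For either value of $\xi_k$, the drift of $Y$ on $I_k$ differs by at most $C\ell$ from $f^0$. The latter is a functional of the pursuer's data alone. By Girsanov's theorem, the conditional mutual information between $\xi_k$ and $Y|_{I_k}$ is therefore at most $C\theta^2/\sigma^2$.

Let $\hat\xi_k$ be the conditional mean of $\xi_k$ given $\mathcal H_{k-1}$ and $Y|_{I_k}$. Pinsker's inequality gives

$$
\mathbb E[\hat\xi_k^2\mid\mathcal H_{k-1}]\le C_1\theta^2/\sigma^2 .
$$

For real $y$ and $|m|\le1$,

$$
e^{-y^2}(\cosh y+m\sinh y)\le e^{-y^2/2+|my|}\le e^{m^2/2}\le1+m^2 .
$$

The variable $S_k^0$ is determined by $\mathcal H_{k-1}$ and $Y|_{I_k}$. So for every $\lambda>0$,

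$$
\mathbb E\big[\exp\big(-\lambda\xi_kS_k^0-\lambda^2(S_k^0)^2\big)\,\big|\,\mathcal H_{k-1}\big]\le\exp(C_1\theta^2/\sigma^2).
$$

Multiply over $k$ and apply Markov's inequality. Outside an event of probability $\exp(-n\theta^2/\sigma^2)\to0$,

$$
-\sum_k\xi_kS_k^0\le\lambda\sum_k(S_k^0)^2+\frac{(C_1+1)\,n\theta^2}{\lambda\sigma^2}.
$$

Take $\lambda=4(C_1+1)\theta/(c_1\sigma^2)$ and $c_2=c_1^2/(16(C_1+1))$. If (ii) fails, the right side is at most $c_1n\theta/2$. Then (16) gives (i). $\square$

### B. Statement of result

**Definition.** Let $\sigma,\sigma_e\to0$.

Motion camouflage *succeeds* if there are pursuer strategies such that, uniformly over evader strategies and alarm times,

$$
\mathbb P(\tau<T)\to1,\qquad\mathbb P(T_a\le\tau)\le\mathbb P_0(T_a\le T)+o(1).
$$

It *fails* if there are evader strategies and alarm times such that, uniformly over pursuer strategies,

$$
\mathbb P(T_a<\tau)\to1,\qquad\mathbb P_0(T_a<\infty)\to0 .
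$$

**Theorem 2.** *Consider the model of Section II, with $\sigma,\sigma_e\to0$, under the following hypotheses:*

- *(B1) the pursuer has fixed agility $\kappa\in(0,\infty]$;*
- *(B2) the evader observes only $Y_e$, and $|a|\le\omega$ for a fixed $\omega>0$.*

*Then:*

1. *If $\kappa=\infty$, camouflage succeeds when $\sigma_e/\sigma^{4/5}\to\infty$ and fails when $\sigma_e/\sigma^{4/5}\to0$.*
2. *If $\nu\omega<\kappa<\infty$, camouflage succeeds when $\sigma_e/\sigma^{2/3}\to\infty$ and fails when $\sigma_e/\sigma^{2/3}\to0$.*
3. *If $\kappa<\nu\omega$, camouflage fails.*

*Success holds for every nominal heading $\bar x$. Failure is achieved with $\bar x=\bar b$.*

**Proof.** *Success.* In case 2, use Lemma 3 and apply Lemma 5 with $g=0$ and $D=C\sigma^{4/3}$. In case 1, use Lemma 4 and apply Lemma 5 with $g=v/\bar\rho$ and $D=C\sigma^{8/5}$. There $\Delta=C(\sigma^{4/5}/\sigma_e)^2$. In both cases all error terms tend to zero.

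*Failure in cases 1 and 2.* The evader uses (15).

In case 1, take $\ell=\sigma^{4/5}$. Then $\theta=o(\sigma)$, so by (16) alternative (ii) implies $\sum S_k^2\ge cn\sigma^2$.

In case 2, $f^0$ is $C$-Lipschitz and $h$ has mean zero on each block, so $|S_k^0|\le C\theta$. Take $\ell=c_3\sigma^{2/3}$, with $c_3$ so small that (ii) is impossible.

In either case $\gamma=(\ell/\sigma_e)^{1/2}\to\infty$. The evader computes $Z_k=\int_{I_k}h\,e\cdot dY_e$ and the statistics

$$
A_1=\frac{\sum_k\xi_kZ_k}{\sigma_e\sqrt n},\qquad A_2=\frac{\sum_k(Z_k^2-\sigma_e^2)}{\sigma_e^2\sqrt n}.
$$

It raises the alarm at time $T_0<\tau$ if $\max(A_1,A_2)>\gamma$, and otherwise never. Under $\mathbb P_0$, Chebyshev's inequality bounds the alarm probability by $3/\gamma^2$.

Neither player's steering uses $Y_e$. So under $\mathbb P$, given all the $\xi_k$ and $S_k$, the $Z_k$ are independent normal variables with means $S_k$ and variance $\sigma_e^2$. There are two possibilities.

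- If (i) holds, $A_1$ has variance $1$ and mean at least $c\sqrt n\,\theta/\sigma_e\ge c\gamma^2$.
- If $\sum S_k^2\ge cn\sigma^2$ and $\ell=\sigma^{4/5}$, then $A_2$ has mean $\mu\ge c\sqrt n\,\sigma^2/\sigma_e^2\ge c\gamma^4$ and variance $2+4\mu/\sqrt n$.

By Lemma 6 and Chebyshev's inequality, the alarm is raised with high probability.

*Case 3.* The evader starts at $(R\bar b,\bar b)$ and turns steadily, with $x_e=\bar b\cos\omega t+e\sin\omega t$. Then $w(0)=0$, and (12) gives $e\cdot\dot w\ge\nu\omega-\kappa-Ct$. After decreasing $T_0$, we get $\int_0^{T_0}e\cdot f\,dt\ge c_4>0$ for every pursuer. The evader raises the alarm at $T_0$ if $e\cdot Y_e(T_0)>c_4/2$. Both error probabilities tend to zero with $\sigma_e$. $\square$

**Remark.** The order $\sigma^{4/3}$ in Theorem 1 does not depend on the evader being well informed. Take $\ell=c_3\sigma^{2/3}$ with $c_3$ small. By (16), either alternative in Lemma 6 gives $\sum S_k^2\ge cn\theta^2$. Bessel's inequality gives $X\ge\sum S_k^2$. So the open-loop weave forces exposure of order at least $\sigma^{4/3}$ on every pursuer, matching Lemma 3.

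**Remark.** Minimizing image motion is not the best way to hide. With the same $\ell$, alternative (ii) gives $X\ge c\sigma^{4/3}/c_3$. A pursuer that keeps $X\le C_0\sigma^{4/3}$ with high probability therefore falls under (i) once $c_3$ is small. It is detected whenever $\sigma_e\ll\sigma^{2/3}$. For $\sigma^{4/5}\ll\sigma_e\ll\sigma^{2/3}$, an unrestricted pursuer can still go undetected, but only by exceeding the minimal order of exposure.

## V. Connections to guidance and communication

In a tail chase, laws (7) and (8) reduce to proportional navigation at leading order: each player turns at a constant multiple of the line-of-sight rate. The law of [1] multiplies this gain by the range. Theorem 1 shows that the range factor is unnecessary in the exposure game.

Ho, Bryson and Baron [13] obtained proportional navigation from a noise-free linear game with a terminal miss cost. Behn and Ho [14] studied linear games in which one player has noisy measurements. Here the cost is visibility, and sensor noise determines the gain. The comparison of $\kappa$ with $\nu\omega$ in Theorem 2 is the one in Cockayne's capture theorem [15].

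Lemma 2 adapts a known principle: stabilizing an unstable linear plant over a Gaussian channel requires a signal-to-noise ratio proportional to the sum of its unstable poles [16], [17]. The volume argument is of the kind used for invariance entropy [18]. In our problem the evader creates the instability, and the signal power is the pursuer's exposure. The exponent $4/3$ is familiar from on-line estimation of Lipschitz signals [19].

The evader's private excitation, followed by a correlation test and a variance test, is a form of dynamic watermarking [20]. The statistic $A_2$ is standard in nonparametric detection [21]. The fact that weak random signals are detectable only at second order underlies covert communication [22]. The exponent $4/5$ arises from balancing this effect against the pursuer's lag.

## VI. Directions for further work

Theorem 1 takes the worst case over the evader's initial heading. We have not determined the value for other prescribed headings, or the exact constant when the evader's feedback is also noisy. Theorem 2 leaves open the borderline $\kappa=\nu\omega$, and the detection probability when $\sigma_e$ is comparable to the threshold.

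The exponents belong to the sensor model (4). It would be useful to know how they change when the players also have direct bearing measurements or a weak sense of looming. The same questions arise for camouflage against a finite point, where the two players no longer observe the same error signal.
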